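# The Exponential Size of Consensus Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Bayesian network encodes one agent's belief about $m$ events with $O(m)$ numbers. Pennock and Wellman asked whether the consensus of several agents can be encoded as concisely. They showed that rules which pool probabilities state by state must sometimes add an edge to a graph that everyone accepts. We prove that the cost is exponential, with no state-by-state assumption. Take any twice continuously differentiable pool that treats the agents alike and respects unanimous beliefs and unanimous zeros. Then there are beliefs sharing *one graph with at most two parents per node* whose consensus requires a node with $\Omega(m)$ parents in *every* Bayesian network. This is optimal up to the constant. One continuous derivative already forces $\Omega(\sqrt m)$ parents. If the agents may use different graphs, exponential size is needed even to approximate the linear or logarithmic pool within a fixed total variation distance.

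## 1 Introduction

Imagine that you have asked two physicians to model the same thousand diseases and symptoms. They settle on a single Bayesian network in which no node has more than two parents, and they disagree only slightly about its numbers. Each hands you a few thousand probabilities, which you must combine into one model. You want the answer to depend on what the physicians believe, and not on how they happened to write it down. You are willing to add edges, reverse them, or draw an entirely new graph. How large a network might you need?

Pennock and Wellman [1999] raised this question, and proved that a broad class of aggregation rules cannot always keep an agreed graph. Their theorem leaves two ways out. First, it covers only rules that work separately on each atomic state, and a rule designed with graphs in mind need not do so. Second, it shows only that some independence is lost. A rule that always returned a network of twice the original size, or even of polynomial size, would serve a modeler well.

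This paper closes both ways out for smooth rules. Whichever smooth and even-handed rule you adopt, there are beliefs on a common graph of size $O(m)$ whose consensus has no network of size less than $2^{\Omega(m)}$. Up to the constant in the exponent, that is the size of the full joint distribution.

Section 2 states the assumptions and reviews earlier work. Section 3 begins with two small examples and then proves the main result, Proposition 1, along with a version that needs only one derivative. Section 4 treats strictly positive and generic beliefs, and examines the hypotheses. Section 5 shows that when the agents' graphs differ, approximation does not avoid the blow-up.

## 2 Background: Pools and Networks

Section 2.1 defines the aggregation properties that we use. Section 2.2 covers Bayesian networks and what is known about combining them.

### 2.1 Opinion pools and their properties

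There are $n\ge2$ agents and $m$ binary events, which we treat as variables with values $\pm1$. The set of states is $\Omega=\{\pm1\}^m$. An *opinion pool* maps the agents' joint distributions to a consensus,

$$\Pr_0=f(\Pr_1,\ldots,\Pr_n).\qquad(1)$$

We require $f$ to be defined only when all the $\Pr_i$ have the same support. The linear pool (LinOP) takes a weighted arithmetic mean in each state. The logarithmic pool (LogOP) takes a weighted geometric mean and normalizes. Genest and Zidek [1986] survey these and many others.

**Property 1 (Unanimity (UNAM))** *$f(P,\ldots,P)=P$ for every $P$.*

**Property 2 (Zero preservation (ZP))** *A state with probability zero for every agent has consensus probability zero.*

**Property 3 (Smoothness (SM$_r$))** *For every $C\subseteq\Omega$, the pool is $r$ times continuously differentiable on the profiles with common support $C$.*

**Property 4 (Anonymity (ANON))** *Permuting the agents does not change the consensus.*

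We need less than anonymity. It is enough that one agent's opinion count partly, but not wholly, near a unanimous profile.

**Property 5 (Shared influence (SI))** *For every nonempty $C\subseteq\Omega$, with uniform distribution $U$, there are an agent $i$ and a number $\lambda\notin\{0,1\}$ with the following property. If $i$ holds a belief $U+\Delta$ with support $C$, and all others hold $U$, then the consensus is $U+\lambda\Delta+o(\|\Delta\|)$.*

The LinOP, the LogOP, and all normalized power means satisfy UNAM, ZP and every SM$_r$. They satisfy SI unless one agent has all the weight.

Pennock and Wellman use two other properties. *Nondictatorship* (ND) says that no agent's belief is always the consensus. *Proportional dependence on states* (PDS) says that $\Pr_0(\omega)$ is proportional to a fixed function of $\Pr_1(\omega),\ldots,\Pr_n(\omega)$. We do not assume PDS.

**Lemma 1** *Let $f$ satisfy UNAM, ZP and SM$_1$. Then ANON implies SI. So does PDS, unless $f$ has the derivative of a dictatorship at some profile $(U,\ldots,U)$.*

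**Proof.** Let $J_i$ be the partial derivative of $f$ with respect to agent $i$ at $(U,\ldots,U)$. It acts on the vectors on $C$ that sum to zero, and UNAM gives $\sum_iJ_i=I$. Under ANON the $J_i$ are equal, so $\lambda=1/n$ works.

Under PDS, each $J_i$ commutes with all permutations of $C$. The difference of two point masses spans the $(-1)$-eigenspace of the corresponding transposition, so it is an eigenvector of $J_i$. By symmetry the eigenvalue is the same for all pairs. Hence $J_i=\lambda_iI$ with $\sum_i\lambda_i=1$. Either some $\lambda_i\notin\{0,1\}$, or one is $1$ and the rest are $0$. □

### 2.2 Bayesian networks and their combination

A distribution *factorizes* according to a directed acyclic graph (DAG) on the $m$ events if it equals $\prod_j\Pr(A_j\mid\mathbf{pa}(A_j))$, where $\mathbf{pa}(A_j)$ is the set of parents of $A_j$. Equivalently, in a topological order, each event is independent of its predecessors given its parents. The DAG and its conditional probability tables form a *Bayesian network* (BN). A node with $d$ parents has a table with $2^d$ rows. Our networks have no hidden variables.

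Genest and Wagner [1987] show that PDS and ND rule out preserving all unanimous independencies. Pennock and Wellman [1999] add UNAM and reach the same conclusion for independencies among the modeled events. They also observe that a LinOP consensus is generally fully connected, and that their construction for the LogOP may grow exponentially during fill-in. These observations concern two particular pools.

A second line of work combines graphs without regard to their numbers. Matzkevich and Abramson [1993] and Peña [2011] prove that finding a smallest consensus graph is NP-hard. Li [2024] proves that the independencies implied by two graphs are undecidable. A third line first fixes a graph and then pools within its tables [Faria and Smith, 1997; Bradley et al., 2014]. If that graph varies with the agents' networks, the result is no longer a function of the form (1). We know of no earlier superpolynomial lower bound on the size of the consensus that holds for a general class of pools.

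Our proofs borrow several ideas. Evans [2020] shows that common-cause and common-effect models can agree to first order while differing at second order, so that no smooth parameterization makes both convex. That phenomenon underlies Examples 1 and 2. Replacing an independence axiom by regularity and anonymity follows Chichilnisky [1980]. Good codes appear as hard distributions for a different model of sampling in [Lovett and Viola, 2012]. Apart from textbook facts, the only outside result that we use is the existence of good codes with linear-size encoders, stated in the proof of Lemma 4.

## 3 Combining Networks with a Common Graph: Examples and Lower Bounds

Section 3.1 shows that every smooth pool creates one of two kinds of spurious correlation. Section 3.2 develops tools for making both kinds expensive, and Sections 3.3 and 3.4 apply them.

### 3.1 Common Causes and Common Effects

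In both examples, two equally weighted agents hold beliefs about events $H,X,Z$. We give densities relative to the uniform distribution, with $0<\theta<1/2$. One agent takes the plus sign and the other the minus sign.

**Example 1 (A common cause)**

The agents agree on the graph $X\leftarrow H\rightarrow Z$ and have densities $(1\pm\theta HX)(1\pm\theta HZ)$. The LogOP is uniform. The LinOP has density $1+\theta^2XZ$. □

**Example 2 (A common effect)**

The agents agree on the graph $X\rightarrow H\leftarrow Z$ and have densities $1\pm\theta H(X+Z)$. Now the LinOP is uniform. The LogOP is proportional to $\sqrt{1-\theta^2(X+Z)^2}$, so its density is $1-\theta^2XZ+O(\theta^4)$. □

Each agent's densities in the two examples differ by exactly $\theta^2XZ$. A smooth unanimous pool passes this difference on to the consensus, to leading order. It must therefore correlate $X$ and $Z$ in at least one example.

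We amplify the first failure by giving one cause many effects, which produces too many correlated pairs. We amplify the second by computing the causes from other events through an error-correcting code.

### 3.2 What a Small Network Can Express

A *constraint* requires the product of certain events to equal $1$, and a *frame* is a set of constraints. Given a frame, let $C$ be the set of states that satisfy it. Let $U$ be uniform on $C$, and let $\mathbb E$ denote expectation under $U$.

A *parity* is a product of events, regarded as a function on $C$. Products that agree on $C$ are the same parity. The parities are the characters of the group $C$, so they form an orthonormal basis for the functions on $C$. We call $\mathbb E[g\chi]$ the *coefficient* of the parity $\chi$ in $g$. Under multiplication, the parities also form a vector space over $\mathbb F_2$. Span, dimension and linear independence of parities always refer to this structure. Linearly independent parities are independent fair coins under $U$.

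Let $K$ be any DAG on the events, and number them $A_1,\ldots,A_m$ in a topological order. Define

$$V_j=\operatorname{span}(A_1,\ldots,A_j),\qquad W_j=\operatorname{span}(A_j,\mathbf{pa}(A_j)),\qquad D=\max_j\dim W_j .$$

Some node of $K$ has at least $D-1$ parents, and at least $2^{D-1}$ rows of its table occur in $C$. Our task is to bound $D$ from below.

A nonconstant parity $\chi$ *arrives at* $j$ if $\chi\in V_j\setminus V_{j-1}$. It is *visible* in $K$ if it also lies in $W_j$. The next lemma shows that, near $U$, only visible parities can have significant coefficients.

**Lemma 2** *Let $\chi_1,\ldots,\chi_q$ arrive at $j$ and be linearly independent modulo $W_j$. Let $\psi:\{\pm1\}^q\to[-1,1]$ be odd. If $P=(1+g)U$ is a distribution on $C$, and $P'$ is a distribution on $\Omega$ that factorizes according to $K$, then*

$$\big|\mathbb E[g\,\psi(\chi_1,\ldots,\chi_q)]\big|\le2\,\mathbb E[g^2]+4\|P-P'\|_1.\qquad(2)$$

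*In particular, if $P$ itself factorizes according to $K$, then $|\mathbb E[g\chi]|\le2\,\mathbb E[g^2]$ for every nonconstant parity $\chi$ that is not visible.*

**Proof.** Write $\chi_\ell=A_j\pi_\ell$ on $C$, where $\pi_\ell$ is a product of predecessors of $A_j$. Define $\varphi=\psi(\pi_1,\ldots,\pi_q)$ on all of $\Omega$. Since $\psi$ is odd, $A_j\varphi=\psi(\chi_1,\ldots,\chi_q)$ on $C$.

For a distribution $Q$ on $\Omega$ and an outcome $y$ of the parents of $A_j$, let $a_y=\mathbb E_Q[A_j1_y]$, $b_y=\mathbb E_Q[\varphi1_y]$ and $c_y=Q(y)$. Put

$$\Psi(Q)=\mathbb E_Q[A_j\varphi]-\sum_y\frac{a_yb_y}{c_y},$$

with $0/0=0$. This is the average conditional covariance of $A_j$ and $\varphi$ given the parents, so $\Psi(P')=0$. On the convex cone $|a|,|b|\le c$, the function $ab/c$ is continuous, and away from the origin its partial derivatives are at most $1$ in absolute value. Therefore $|\Psi(P)|\le4\|P-P'\|_1$.

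Now take $Q=P$. Under $U$, the event $A_j$ is a fair coin independent of its predecessors, because $A_j\notin V_{j-1}$. The $\pi_\ell$ are fair coins independent of each other and of the parents, because they are linearly independent modulo $W_j$. So $A_j$, $\varphi$ and $A_j\varphi$ all have mean zero under $U$ given any $y$ with $U(y)>0$. It follows that $\mathbb E_P[A_j\varphi]=\mathbb E[g\,\psi(\chi_1,\ldots,\chi_q)]$, and that

$$|a_y|,\ |b_y|\le U(y)e_y,\qquad\text{where } e_y=\mathbb E\big[\,|g|\;\big|\;y\big].$$

If $e_y\le1/2$, then $c_y\ge U(y)/2$. If $e_y>1/2$, use $|b_y|\le c_y$. Either way, $|a_yb_y/c_y|\le2U(y)e_y^2$. These bounds sum to at most $2\,\mathbb E[g^2]$, which proves (2). For the last statement, take $q=1$, $\psi(x)=x$ and $P'=P$. □

**Lemma 3** *Let $X_1,\ldots,X_k,Z_1,\ldots,Z_k$ be linearly independent parities, all visible in $K$. Then at most $2kD$ of the products $X_\alpha Z_\beta$ are visible.*

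**Proof.** Suppose that $X_\alpha Z_\beta$ is visible, and let $j$ be the later arrival time of its two factors. If both arrive at $j$, both lie in $W_j$. Otherwise the product arrives at $j$, so it and the later factor lie in $W_j$, and again both factors do. Charge the product to a factor that arrives at $j$. Since $W_j$ contains at most $D$ of the $2k$ parities, each is charged at most $D$ times. □

A *reading* of a frame is an ordering of the events in which each event is either *free* or is set by a constraint to the product of at most two earlier events. Every constraint must be used exactly once. The free events of a reading form a basis for the parities. We need a frame with two very different readings.

**Lemma 4** *There is a constant $0<\delta\le1$ such that, for every large even $k$, some frame on $O(k)$ events has the following properties. We call it a scrambler.*

1. *It has a forward reading with free events $X_1,\ldots,X_k$, and a backward reading with free events $Y_1,\ldots,Y_k$.*
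2. *Every solution, other than the all-ones state, has at least $\delta k$ values $-1$ among the $X_\alpha$, or at least $\delta k$ among the $Y_\alpha$.*

**Proof.** We use additive notation over $\mathbb F_2$, with $|x|$ for Hamming weight, and put $\ell=k/2$. We rely on the following theorem [Gelfand et al., 1973; Spielman, 1996]. There is a constant $\rho>0$ such that, for every large $\ell$, a circuit of $O(\ell)$ XOR gates of fan-in at most two computes a linear map $\mathbb F_2^\ell\to\mathbb F_2^N$ that sends every nonzero vector to one of weight at least $\rho N$.

Form $T:\mathbb F_2^\ell\to\mathbb F_2^\ell$ by sampling $\ell$ of the $N$ outputs independently and uniformly. For fixed $x\ne0$, the Chernoff bound gives $|Tx|\ge\rho\ell/2$ except with probability $e^{-\rho\ell/8}$. Choose a constant $0<\delta'\le\rho/2$ so small that fewer than $e^{\rho\ell/8}$ vectors have weight below $\delta'\ell$. By the union bound, some $T$ satisfies $|x|+|Tx|\ge\delta'\ell$ for all $x\neq0$.

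Now use two rounds of the Feistel construction from cryptography. Let $X=(a,b)$ and $Y=(a',b')$, where

$$b'=b+Ta,\qquad a'=a+Tb'.$$

The events are the coordinates of $a,b,a',b'$ and the gates of two copies of the circuit. There is one constraint for each gate and one for each coordinate of the two equations. The forward reading computes $Ta,b',Tb',a'$ in turn. The backward reading computes $Tb',a,Ta,b$.

If $a\ne0$, then $|a|+|b|+|b'|\ge|a|+|Ta|\ge\delta'\ell$. If $a=0$ and $b\ne0$, then $b'\ne0$ and $|b'|+|a'|=|b'|+|Tb'|\ge\delta'\ell$. So $\delta=\delta'/4$ works. □

**Lemma 5** *(a) For every nontrivial subspace $S$ of parities, there are an index $j$ and a nontrivial homomorphism $v:S\to\{\pm1\}$ such that every $\chi\in S$ with $v(\chi)=-1$ arrives at $j$.*

*(b) If the frame includes a scrambler, then every nontrivial homomorphism from the span of its $X_\alpha$ to $\{\pm1\}$ equals $-1$ on at least $\delta k$ of the $X_\alpha$, or on at least $\delta k$ of the $Y_\alpha$.*

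**Proof.** For (a), take the least $j$ with $S\subseteq V_j$, and restrict the quotient map $V_j\to V_j/V_{j-1}\cong\{\pm1\}$ to $S$. For (b), all events of the scrambler lie in the span of the $X_\alpha$. Their images under the homomorphism satisfy its constraints and are not all $1$, so Lemma 4 applies. □

### 3.3 Twice Differentiable Pools

We first describe the agents' networks. For a function $h$ on $\Omega$, let $U_h$ be the distribution proportional to $e^hU$. Take a reading of the frame, and give each free event $A$ a *field* $\theta_A$, which is a function of at most two earlier events. Set

$$\Pr(A\mid\mathbf{pa}(A))=\frac{e^{\theta_AA}}{2\cosh\theta_A},$$

and let the constraints determine the other events. This BN has at most two parents per node and support $C$. It encodes $U_h$, where

$$h=\sum_{A\text{ free}}\big(\theta_AA-\log\cosh\theta_A\big).\qquad(3)$$

Fields that we do not mention are zero. We repeatedly use $\log\cosh\theta=\theta^2/2+O(\theta^4)$.

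Let $f$ satisfy UNAM, ZP, SI and SM$_1$. Take $i$ and $\lambda$ from SI for the set $C$, and put $\sigma=\lambda(1-\lambda)\ne0$. When agent $i$ holds $U_h$ and all others hold $U_{h'}$, write the consensus as $(1+F(h,h'))U$. This is possible by ZP. The map $F$ is as smooth as $f$, and it ignores additive constants in its arguments. By UNAM and SI, for $h$ and $h'$ of mean zero,

$$F(0,0)=0,\qquad F'(0,0)(h,h')=\lambda h+(1-\lambda)h'\quad\text{on }C.\qquad(4)$$

Give agent $i$ the *multiplier* $s=1-\lambda$, and every other agent the multiplier $s=-\lambda$. These are chosen so that the disagreements cancel to first order. That is, the map

$$\Phi(w)=F\big((1-\lambda)w,\,-\lambda w\big)$$

has value zero and derivative zero at $w=0$.

**Lemma 6** *Fix $\kappa>0$ and functions $w,z,u$ of mean zero. Suppose that each agent holds $U_h$, where, up to an additive constant,*

$$h=stw+t^2(s^2z+u)+O(t^3)\qquad(5)$$

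*and $s$ is that agent's multiplier. Then the following holds for all sufficiently small $t>0$. If the consensus factorizes according to $K$, then every nonconstant parity whose coefficient in*

$$\Phi(tw)+t^2(\sigma z+u)\qquad(6)$$

*has absolute value at least $\kappa t^2$ is visible in $K$.*

**Proof.** Write the consensus as $(1+g)U$. Continuity of $F'$ gives $F(x+y)=F(x)+F'(0)y+o(\|y\|)$ as $x,y\to0$. Apply this with $x$ the first-order part of the two arguments (5) and $y$ the rest. By (4), and since $\lambda(1-\lambda)^2+(1-\lambda)\lambda^2=\sigma$, the function $g$ differs from (6) by $o(t^2)$.

Also $\Phi(tw)=o(t)$, so $\mathbb E[g^2]=o(t^2)$. By Lemma 2, a nonconstant parity that is not visible has coefficient $o(t^2)$ in $g$, and hence in (6). The bound does not depend on $K$. □

We say that $u$ *reinforces* a function $g$ on a set of distinct nonconstant parities if $u=\sum_\chi u_\chi\chi$, summed over that set, where $u_\chi=\pm1$ is the sign of the coefficient of $\chi$ in $g$. A zero coefficient gets the sign $+1$. Adding $u$ to $g$ raises the absolute value of each of those coefficients by $1$, and changes no others.

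**Proposition 1** *There is an absolute constant $c>0$ such that the following holds for all large $m$ and all $n\ge2$. Let $f$ satisfy UNAM, ZP, SM$_2$, and either ANON or SI. Then there are a DAG $G$ with at most two parents per node, and beliefs $\Pr_1,\ldots,\Pr_n$ that all factorize according to $G$, such that every BN for their consensus has a node with at least $cm$ parents.*

**Proof.** By Lemma 1 we may assume SI. The frame consists of one scrambler. In addition to its events there are $2k$ unconstrained events $Z_1,\ldots,Z_k,H_1,\ldots,H_k$, with indices taken modulo $k$. We can choose $k=\Omega(m)$. Any events left over are free and isolated.

By SM$_2$, there is a symmetric bilinear map $B$ with $\Phi(tw)=t^2B(w,w)+o(t^2)$. For a profile of the form (5) and small $t$, Lemma 6 therefore gives the following.

> (∗) Every nonconstant parity with a nonzero coefficient in $B(w,w)+\sigma z+u$ is visible in every DAG $K$ for the consensus.

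Call a triple $(\nu,\alpha,\beta)$ *active* if $X_\alpha Z_\beta$ has a nonzero coefficient in $B(H_\nu X_\alpha,H_\nu Z_\beta)$. These are the triples on which the pool creates a correlation of the kind seen in Example 1.

*Case 1: some $\nu$ is the first index of more than $\delta k^2/2$ active triples.* Let

$$w=H_\nu\Big(\sum_\alpha a_\alpha X_\alpha+\sum_\beta b_\beta Z_\beta\Big).$$

The coefficient of $X_\alpha Z_\beta$ in $B(w,w)$ is a polynomial in the real vectors $a$ and $b$. If $(\nu,\alpha,\beta)$ is active, this polynomial contains the monomial $a_\alpha b_\beta$, so it is not identically zero. Choose $a$ and $b$ at which none of these finitely many nonzero polynomials vanishes. Let $u$ reinforce $B(w,w)$ on all the $X_\alpha$ and $Z_\beta$.

In the common graph, $H_\nu$ is the parent of every $X_\alpha$ and $Z_\beta$, and the scrambler is read forward. An agent with multiplier $s$ uses the fields

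$$\theta_{X_\alpha}=st\,a_\alpha H_\nu+t^2u_{X_\alpha},\qquad\theta_{Z_\beta}=st\,b_\beta H_\nu+t^2u_{Z_\beta}.$$

Since $H_\nu^2=1$, each $\log\cosh$ term in (3) is constant up to $O(t^3)$. So (5) holds with $z=0$. By (∗), all the $X_\alpha$ and $Z_\beta$ are visible, as are more than $\delta k^2/2$ of their products. Lemma 3 gives $D\ge\delta k/4$.

*Case 2: there is no such $\nu$.* Then at most $\delta k^3/2$ triples are active. As $\mu$ and $\beta$ vary, the $k^2$ sets $\{(\alpha+\mu,\alpha,\beta):1\le\alpha\le k\}$ partition the triples. Fix $\mu$ and $\beta$ whose set contains at most $\delta k/2$ active triples, and write $Z=Z_\beta$. Let

$$w=\sum_\alpha H_{\alpha+\mu}(a_\alpha X_\alpha+b_\alpha Z),\qquad z=-\sum_\alpha a_\alpha b_\alpha X_\alpha Z .$$

If $(\alpha+\mu,\alpha,\beta)$ is not active, the coefficient of $X_\alpha Z$ in $B(w,w)+\sigma z$ is a polynomial in which $a_\alpha b_\alpha$ has coefficient $-\sigma\ne0$. Choose $a$ and $b$ at which none of these polynomials vanishes. Let $u$ reinforce $B(w,w)+\sigma z$ on all the $Y_\alpha$ and $Y_\alpha Z$.

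In the common graph, $Z$ is the parent of every $Y_\alpha$, the scrambler is read backward, and $H_{\alpha+\mu}$ has parents $X_\alpha$ and $Z$. The fields are

$$\theta_{Y_\alpha}=t^2\big(u_{Y_\alpha}+u_{Y_\alpha Z}\,Z\big),\qquad\theta_{H_{\alpha+\mu}}=st\,(a_\alpha X_\alpha+b_\alpha Z).$$

Expanding (3) gives (5) with the stated $w$, $z$ and $u$. By (∗), every $Y_\alpha$ and every $Y_\alpha Z$ is visible, and so are all but at most $\delta k/2$ of the $X_\alpha Z$.

Apply Lemma 5(a) to the span of $X_1,\ldots,X_k,Z$, obtaining $j$ and $v$. Visible parities that arrive at $j$ lie in $W_j$, so it suffices to find many that are linearly independent.

- If $v(Z)=-1$, then for each $\alpha$ one of $Y_\alpha$ and $Y_\alpha Z$ arrives at $j$. These $k$ parities are visible and linearly independent, so $D\ge k$.
- If $v(Z)=1$, then $v$ is nontrivial on the span of the $X_\alpha$. By Lemma 5(b), at least $\delta k$ of the $Y_\alpha$, or at least $\delta k$ of the $X_\alpha Z$, arrive at $j$. Each of these two families is linearly independent, and at most $\delta k/2$ of its members are not visible. So $D\ge\delta k/2$.

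In every case, some node of $K$ has at least $\delta k/4-1=\Omega(m)$ parents. □

The proof uses the properties of $f$ only near the single profile $(U,\ldots,U)$. The agents' disagreement can be arbitrarily small.

### 3.4 Once Differentiable Pools

The second derivative allowed us to compare different directions $w$. With a larger frame, both cases can use the same $w$, and one derivative is enough.

**Proposition 2** *Proposition 1 remains true with SM$_1$ in place of SM$_2$ and $c\sqrt m$ in place of $cm$.*

**Proof.** Start with events $L_1,\ldots,L_k,R_1,\ldots,R_k$. For each shift $\mu$ modulo $k$, add a scrambler with events $X^\mu_\alpha,Y^\mu_\alpha$, and add the constraints $X^\mu_\alpha=L_\alpha R_{\alpha+\mu}$. This takes $O(k^2)$ events, so we can choose $k=\Omega(\sqrt m)$. Let $w=\sum_\alpha(L_\alpha+R_\alpha)$.

Only finitely many families of profiles can arise below. Fix $t$ so small that Lemma 6 applies to all of them, with $\kappa=\min(1,|\sigma|/2)$. Call a pair $(\alpha,\beta)$ *active* if the coefficient of $L_\alpha R_\beta$ in $\Phi(tw)$ has absolute value at least $|\sigma|t^2/2$.

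*Case 1: more than $\delta k^2/2$ pairs are active.* Let $u$ reinforce $\Phi(tw)$ on all the $L_\alpha$ and $R_\beta$. Make each of these events $A$ a root with field $st+t^2u_A$. Compute every $X^\mu_\alpha$ from them, and read every scrambler forward. Then (5) holds with $z=0$. By Lemma 6, all the $L_\alpha$ and $R_\beta$ are visible, as are the products of the active pairs. Lemma 3 gives $D\ge\delta k/4$.

*Case 2: at most $\delta k^2/2$ pairs are active.* Fix $\mu$ such that at most $\delta k/2$ of the pairs $(\alpha,\alpha+\mu)$ are active. Put $z=-\sum_\alpha X^\mu_\alpha$, and let $u$ reinforce $\Phi(tw)+t^2\sigma z$ on the $Y^\mu_\alpha$. Build the agents' networks in four steps.

1. Make each $Y^\mu_\alpha$ a root with field $t^2u_{Y^\mu_\alpha}$, and read scrambler $\mu$ backward.
2. Make each $L_\alpha$ free, with field $st(1+X^\mu_\alpha)$.
3. Set $R_{\alpha+\mu}=L_\alpha X^\mu_\alpha$.
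4. Compute the remaining scramblers forward from the $L_\alpha$ and $R_\beta$.

On $C$ we have $L_\alpha(1+X^\mu_\alpha)=L_\alpha+R_{\alpha+\mu}$. Also

$$\log\cosh\big(st(1+X^\mu_\alpha)\big)=s^2t^2(1+X^\mu_\alpha)+O(t^4).$$

So (5) holds on $C$, which is all that $U_h$ depends on. By Lemma 6, every $Y^\mu_\alpha$ is visible, and so is every $X^\mu_\alpha$ whose pair is not active.

Apply Lemma 5 to the span of the $X^\mu_\alpha$. At least $\delta k$ members of one of its two bases arrive at the same $j$, and at least $\delta k/2$ of them are visible. Hence $D\ge\delta k/2$. □

## 4 The Scope of the Lower Bounds

The networks of Section 3 contain deterministic nodes. We can remove them, and drop ZP, if the pool's smoothness is uniform.

Call a pool on strictly positive profiles *log-smooth* if $\log\Pr_0$, as a function of the agents' unnormalized log probabilities, has bounded continuous derivatives of orders one to three. The bounds may depend on $m$ and $n$. The LinOP, the LogOP and all power means are log-smooth, because in these coordinates they are compositions of affine maps and log-sum-exp functions.

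**Corollary 1** *If $f$ is log-smooth and satisfies UNAM and ANON, then the conclusion of Proposition 1 holds with strictly positive beliefs.*

**Proof.** Use the frame of Proposition 1. In any reading, let each determined event take the wrong value independently with probability $\eta$. With all fields zero, this gives a positive distribution $U^\eta$. It is the same for every reading, since each uses every constraint once. With fields, the network encodes $U^\eta_h\propto e^hU^\eta$, where $h$ is given on $\Omega$ by (3).

Write the consensus of $(U^\eta_h,U^\eta_{h'},\ldots,U^\eta_{h'})$ as $(1+F_\eta(h,h'))U^\eta$. The maps $\log(1+F_\eta)$ vanish at the origin, and their first three derivatives are bounded independently of $\eta$. By the Arzelà–Ascoli theorem, along some sequence $\eta\to0$ the $F_\eta$ converge locally uniformly, together with two derivatives. Let $F$ be the limit, with its values restricted to $C$.

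The distributions $(1+F_\eta)U^\eta$ converge to $(1+F)U$. The map $F$ is twice continuously differentiable and ignores additive constants. It satisfies (4) with $\lambda=1/n$, because the argument of Lemma 1 for ANON applies at each $U^\eta$. These are the only properties of $F$ used in the proof of Proposition 1, where the expansions (5) hold on all of $\Omega$.

That proof thus supplies a graph and fields for which $(1+F)U$ has no BN with fewer than $cm$ parents at every node. The distributions that do have such a BN form a closed set, being a finite union of continuous images of closed cubes of table entries. So for small $\eta$ in the sequence, $(1+F_\eta)U^\eta$ lies outside this set too. □

For analytic pools, the blow-up is also typical on the graph $G$.

**Corollary 2** *In Proposition 1, suppose that $f$ is real analytic on the profiles with support $C$. Keep the deterministic tables of $G$, and let every agent's other table entries range over $(0,1)$. Then the conclusion holds for almost every choice of these entries.*

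**Proof.** Factorization according to a DAG $K$ is a finite system of polynomial equations in the joint probabilities. If every node of $K$ has fewer than $cm$ parents, one of these equations fails at the profile of Proposition 1. As a function of the table entries, that polynomial is analytic and not identically zero, so it vanishes on a null set. There are finitely many $K$. □

Three examples explain the form of Proposition 1.

**Example 3 (ND cannot replace SI)**

For each incomplete DAG, take the sum of the squares of its defining polynomials. Let $e$ be the product of these sums, scaled to lie in $[0,1]$ on all distributions. The pool $\Pr_1+e(\Pr_1)(\Pr_2-\Pr_1)$ is polynomial and satisfies UNAM, ZP and ND. It preserves every common graph, because it obeys agent 1 whenever that graph is incomplete. □

**Example 4 (Some regularity is necessary)**

Return the lexicographically smallest of the agents' probability vectors. This discontinuous pool satisfies UNAM, ZP and ANON, and it preserves every common graph. □

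**Example 5 (The graph must depend on the pool)**

Fix an order of the events in advance, and average the agents' probabilities for each event given all its predecessors. This pool satisfies every hypothesis of Proposition 1. It also preserves every common graph consistent with the chosen order. So no single graph defeats all pools. □

## 5 Approximating LinOP and LogOP

A modeler might settle for a network that is merely close to the consensus. When the agents use different graphs, this too can require exponential size. The next result concerns the distributions themselves, so it also binds procedures that inspect the agents' graphs.

For two agents and a weight $0<\lambda<1$, define the loss of a distribution $Q$ by

$$\mathcal L(Q)=\lambda\,\mathrm{KL}(\Pr_1\|Q)+(1-\lambda)\,\mathrm{KL}(\Pr_2\|Q),$$

where KL is the Kullback–Leibler divergence. Call $Q$ a *blend* if it is the normalization of a function that lies, state by state, between the weighted harmonic and arithmetic means of $\Pr_1$ and $\Pr_2$. The LinOP and the LogOP are both blends.

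**Proposition 3** *There is an absolute constant $c>0$, and for each $\lambda\in(0,1)$ a constant $\varepsilon>0$, such that the following holds for all large $m$. There are beliefs $\Pr_1,\Pr_2$, each with a BN having at most two parents per node, such that every BN with at most $cm$ parents per node encodes a distribution $P'$ satisfying*

1. *$\|P'-Q\|_1\ge\varepsilon$ for every blend $Q$, and*
2. *$\mathcal L(P')\ge(1+\varepsilon)\min\mathcal L$.*

**Proof.** Let the frame be one scrambler with $k=\Omega(m)$. Put $\xi=\delta\min(\lambda,1-\lambda)/48$ and $\tau=\xi/64$. Let $\Pr_i=p_iU$, where

$$p_1=\prod_\alpha\Big(1+\frac{\tau X_\alpha}{\sqrt k}\Big),\qquad p_2=\prod_\alpha\Big(1+\frac{\tau Y_\alpha}{\sqrt k}\Big).$$

The forward and backward readings, with biased roots, are BNs for these beliefs. Write $\bar X=\sum_\alpha X_\alpha/\sqrt k$, and define $\bar Y$ likewise. Orthonormality gives

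$$\mathbb E(p_1-1)^2\le e^{\tau^2}-1\le2\tau^2,\qquad\mathbb E(p_1-1-\tau\bar X)^2\le e^{\tau^2}-1-\tau^2\le\tau^4,$$

and similarly for $p_2$. So the LinOP $M=(1+g)U$ has $\mathbb E[g^2]\le2\tau^2$, and $g$ is within $\tau^2$ of $\tau(\lambda\bar X+(1-\lambda)\bar Y)$ in $L^2(U)$.

Let $P'$ factorize according to a DAG $K$ with $D\le\delta k/2$. For small $c$, this covers every DAG in the statement. By Lemma 5, at least $\delta k$ members of one basis of the scrambler arrive at the same $j$. Suppose that they are among the $X_\alpha$, the other case being symmetric. Since $\dim W_j\le\delta k/2$, we can select $q\ge\delta k/2$ of them, say $\chi_1,\ldots,\chi_q$, that are linearly independent modulo $W_j$. Use the odd test function

$$\psi=\sin\frac{\chi_1+\cdots+\chi_q}{\sqrt k}=\operatorname{Im}\prod_{\ell=1}^q\Big(\cos\frac1{\sqrt k}+\mathrm i\,\chi_\ell\sin\frac1{\sqrt k}\Big).$$

The coefficient of each $\chi_\ell$ in $\psi$ is $\sin(k^{-1/2})\cos^{q-1}(k^{-1/2})\ge1/(3\sqrt k)$. Every other parity has a coefficient of absolute value at most $k^{-3/2}$, and the other $X_\alpha$ have coefficient zero. Hence $\mathbb E[\bar X\psi]\ge\delta/6$ and $\mathbb E[\bar Y\psi]\ge-1/k$. Lemma 2 now gives

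$$4\|M-P'\|_1\ge\mathbb E[g\psi]-4\tau^2\ge\tau\Big(8\xi-\frac1k-5\tau\Big).$$

For large $k$, it follows that

$$\|M-P'\|_1\ge\xi\tau.\qquad(7)$$

For part 1, the gap between the weighted arithmetic and harmonic means of $p_1$ and $p_2$ is

$$\frac{\lambda(1-\lambda)(p_1-p_2)^2}{\lambda p_2+(1-\lambda)p_1}\le2(\sqrt{p_1}-\sqrt{p_2})^2\le4(p_1-1)^2+4(p_2-1)^2.$$

Its expectation is at most $16\tau^2$. After normalization, every blend is therefore within $32\tau^2=\xi\tau/2$ of $M$. By (7), it is at least $\xi\tau/2=\xi^2/128$ from $P'$.

For part 2, we have the identity $\mathcal L(P')=\mathcal L(M)+\mathrm{KL}(M\|P')$, so $M$ minimizes the loss. Since KL is at most the chi-squared divergence, $\mathcal L(M)\le\mathcal L(U)\le2\tau^2$. Pinsker's inequality and (7) give $\mathrm{KL}(M\|P')\ge\xi^2\tau^2/2\ge(\xi^2/4)\mathcal L(M)$. Both parts hold with $\varepsilon=\xi^2/128$. □

## 6 Conclusions

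The conciseness of Bayesian networks does not survive smooth aggregation. Every twice continuously differentiable pool that respects unanimity and zeros, and shares influence among the agents, turns some networks of linear size into a consensus of exponential size. This happens even when the agents agree on the graph and nearly agree on the numbers. When their graphs differ, the standard pools cannot even be approximated concisely.

Each familiar remedy gives up part of this framework. Pooling within the tables of the agreed graph makes the consensus depend on how the beliefs were written down. On a common graph, the LinOP is concise if we add a hidden variable naming the agent. The LogOP is concise if we keep it as an unnormalized product of local factors, as in the consensus Markov networks of Pennock and Wellman. Proposition 1 shows that some such concession is necessary.

Three questions remain open. We do not know whether continuity alone forces a superpolynomial consensus, or whether one derivative forces $\Omega(m)$ parents. Nor do we know whether a bound on approximation with constant error holds for general pools on a common graph.
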